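# A Note on $O(n\log n)$ Extended Formulations via Networks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a formulation of a convex set that is closed under sorting, the convex hull of its coordinate permutations can be described with $O(n\log n)$ further variables and linear constraints. The same holds for signed permutations when the set is nonnegative. The proofs of this theorem that we know of all invoke a sorting network of size $O(n\log n)$. We give a short, self-contained proof that needs no such network. A system of constraints can be wired in cycles, and once cycles are allowed, a union bound and a three-part induction suffice. We also recover Lim's compact formulations of the $k$-support and ordered weighted $\ell_1$ (OWL) norms.

## 1 Introduction

Two widely used sparsity-inducing norms are the $k$-support norm [3] and the OWL norm [18]. The unit ball of the first is the convex hull of the $k$-sparse Euclidean unit vectors. The second is

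$$\|x\|_w^{owl}=\sum\nolimits_{i\in[n]} w_i\,|x|^{\downarrow}_i,\qquad w_1\ge\dots\ge w_n\ge0,\quad w_1>0,$$

where $v^\downarrow$ lists the entries of $v$ in nonincreasing order. Lim [10] modeled the cones $\{(x,\lambda):\|x\|\le\lambda\}$ of both norms compactly. His constructions rest on one theorem [10, Theorem 3.1], due to Goemans [5] and to Kaibel and Pashkovich [7]: a convex set that is closed under sorting can be symmetrized at a cost of $O(n\log n)$ variables and linear constraints. We prove it from first principles as Theorem 2.1.

**Where the difficulty lies.** Turning a sorting network into a formulation is easy. The hard step, which [5, 7, 10] cite, is the network of size $O(n\log n)$ of Ajtai, Komlós and Szemerédi (AKS) [1]. Even the simplified versions of Paterson [13] and Seiferas [16] use bags whose capacities change with time, and they bound the number of misplaced items at every distance from the correct bag. Goodrich's Zig-zag Sort [6] is short to describe, but its analysis needs attenuators and a tuned family of potential functions.

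Later treatments of the formulation keep this step. Szusterman [17] gives a proof by communication protocols that starts from a given sorting network. Kim, Tawarmalani and Richard [8] avoid networks at size $O(n^2)$ and appeal to AKS for $O(n\log n)$.

We remove the step by allowing wires to run backwards. A feasible point only has to assign consistent values to the wires, and no order of evaluation is needed. Our network therefore has no schedule, and its analysis has no error terms to accumulate. To our knowledge this use of feedback is new. It does not reprove the AKS theorem, which concerns acyclic networks.

**What we borrow.** The linear relaxation of a comparator is from [5]. Splitting along an expanding graph comes from the AKS constructions [1, 13, 16], as does the idea of sending extreme items up a binary tree and middle items down. Comparator networks with cycles and their stable configurations were studied by Mayr and Subramanian [12], and Rivest [14] showed that feedback can shrink monotone circuits. We also use the zero-one principle [9] and the majorization arguments of Hardy, Littlewood, Pólya and Rado (see [11]). Whatever we need from these sources is proved below.

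**Preliminaries.** A set $S\subseteq\mathbb R^n$ is *closed under sorting* if $s\in S$ implies $s^\downarrow\in S$. We write $\mathcal P(S)$ for the convex hull of all coordinate permutations of points of $S$. We write $\mathcal P_\pm(S)$ for the convex hull obtained when the sign of each coordinate may change as well. A *formulation* of a convex set is a system of convex constraints, possibly with auxiliary variables, whose solution set projects onto it. Throughout, $\log$ has base 2.

## 2 Extended Formulations via Networks with Feedback

**Theorem 2.1** ([5, 7]; [10, Theorem 3.1]). *Let $n\ge2$ and let $S\subseteq\mathbb R^n$ be closed under sorting. Any formulation of $\operatorname{conv}S$ extends to one of $\mathcal P(S)$ by adding $O(n\log n)$ variables and linear constraints that do not depend on $S$. If $S$ is nonnegative, the same holds for $\mathcal P_\pm(S)$.*

**Networks and their states.** A *comparator* has two inputs $\alpha_1,\alpha_2$ and two outputs $\beta_1,\beta_2$. A *network* consists of input ports, equally many output ports, comparators and wires, all finite in number. A wire starts at an input port or a comparator output, and it ends at an output port or a comparator input. Each of these terminals meets exactly one wire. Directed cycles are allowed.

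We build networks by plugging output ports into input ports, which fuses their wires. A wire may thereby close into a loop that meets no comparator. Such a loop carries an arbitrary value and can be ignored.

A *state* assigns a real number to each wire so that every comparator satisfies

$$\beta_1=\max(\alpha_1,\alpha_2),\qquad \beta_2=\min(\alpha_1,\alpha_2).\tag{1}$$

A *relaxed state* need only satisfy the linear consequences

$$\alpha_1+\alpha_2=\beta_1+\beta_2,\qquad \beta_1\ge\alpha_1,\qquad\beta_1\ge\alpha_2.\tag{2}$$

A state of a network restricts to a state of each part from which it was built.

**Lemma 2.2.** *Consider a network with input $x\in\mathbb R^n$ and output $z\in\mathbb R^n$.*

*(a) Every $x$ is the input of at least one state.*

*(b) In every state, $z$ is a permutation of $x$.*

*(c) In every relaxed state, $x\in\mathcal P(\{z\})$.*

*Proof.* (a) Put $x$ on the input wires and $\min_i x_i$ on all others. Repeatedly recompute all comparator outputs at once by (1). The first round lowers no value, and since $\max$ and $\min$ are monotone, neither does any later round. All values lie in the finite set $\{x_1,\dots,x_n\}$, so the process reaches a state.

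(b) Let $\varphi:\mathbb R\to\mathbb R$ be any function. Sum its values over the wires, once by where they start and once by where they end. This gives

$$\sum_i\varphi(z_i)-\sum_i\varphi(x_i)=\sum_{\text{comparators}}\big(\varphi(\beta_1)+\varphi(\beta_2)-\varphi(\alpha_1)-\varphi(\alpha_2)\big).\tag{3}$$

In a state the right side vanishes. Taking $\varphi$ to be the indicator of a single number shows that this number occurs equally often in $x$ and $z$.

(c) By (2), the pair $(\alpha_1,\alpha_2)$ is a convex combination of $(\beta_1,\beta_2)$ and $(\beta_2,\beta_1)$. Hence (3) is nonnegative for convex $\varphi$. With $\varphi(t)=\max(t-z^\downarrow_j,0)$ we get

$$\sum_{i\le j}x_i^\downarrow\le jz_j^\downarrow+\sum_i\varphi(x_i)\le jz_j^\downarrow+\sum_i\varphi(z_i)=\sum_{i\le j}z_i^\downarrow ,$$

and $\varphi(t)=t$ gives equality for $j=n$. For any $c\in\mathbb R^n$, rearrangement and summation by parts now yield $c\cdot x\le c^\downarrow\cdot x^\downarrow\le c^\downarrow\cdot z^\downarrow$. The last number is the value of $c$ at a permutation of $z$. So no hyperplane separates $x$ from the polytope $\mathcal P(\{z\})$. ∎

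**Splitting approximately.** Fix a positive integer $m$. For blocks $X,Y$ of wires carrying zeros and ones, write $X\succeq Y$ if

$$X\text{ has fewer than }m\text{ zeros}\quad\text{or}\quad Y\text{ has fewer than }m\text{ ones}.$$

An *$(a,b)$-splitter* is an acyclic network whose outputs form an upper block $X$ of size $am$ and a lower block $Y$ of size $bm$, with $X\succeq Y$ on every 0/1 input.

**Lemma 2.3.** *For all positive integers $a,b,m$ there is an $(a,b)$-splitter with $t=\lceil ab(2+\ln ab)\rceil\, m$ comparators.*

*Proof.* Take $am$ upper and $bm$ lower positions, and draw $t$ upper–lower pairs independently and uniformly. The probability that some $m$ upper positions and some $m$ lower positions are joined by no pair is at most

$$\binom{am}{m}\binom{bm}{m}\Big(1-\frac1{ab}\Big)^{t}<(e^2ab)^m e^{-t/(ab)}\le1 .$$

Fix a draw for which this does not happen. Compare its pairs one after another, always putting the larger value in the upper position. Upper values only rise and lower values only fall, so at the end no pair joins an upper zero to a lower one. Hence there cannot be both $m$ upper zeros and $m$ lower ones. ∎

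**The recursion.** For each power of two $m$ we build a network $N_m$ with $4m$ inputs. Its outputs are divided into a *main output* $u$ of length $m$ and a *surplus* of length $3m$. The network $N_1$ is four bare wires, one of which is the main output.

To build $N_{2m}$, apply a $(7,7)$-splitter to $14m$ wires. Then apply a $(3,4)$-splitter to its upper block and a $(4,3)$-splitter to its lower block. This produces blocks $A,B,C,D$ of sizes $3m,4m,4m,3m$. On 0/1 values,

$$X\succeq Y\quad\text{whenever }X\text{ precedes }Y\text{ in the list }A,B,C,D.\tag{4}$$

For the pairs $(A,B)$ and $(C,D)$, this is the guarantee of the last two splitters. For the other pairs it follows from the first splitter, because the last two only permute values within each half.

Now take two copies $N',N''$ of $N_m$, with main outputs $u',u''$. Plug $B$ into $N'$ and $C$ into $N''$. *Plug the surpluses of $N'$ and $N''$ back into $6m$ inputs of the first splitter.* Its other $8m$ inputs are the inputs of $N_{2m}$. The main output of $N_{2m}$ is $u=(u',u'')$, and its surplus is $(A,D)$.

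```
                          +-----------+
 inputs         (8m) ---> |           | --> A (3m) -----------> surplus
 surplus of N'  (3m) ---> |   three   | --> B (4m) --> N'  ---> u'
 surplus of N'' (3m) ---> | splitters | --> C (4m) --> N'' ---> u''
                          |           | --> D (3m) -----------> surplus
                          +-----------+
```

Figure 1: The network $N_{2m}$.

By Lemma 2.3 the three splitters use $(289+54+54)m<400m$ comparators. By induction, $N_m$ has at most $200\,m\log m$ comparators.

**Proposition 2.4.** *In every state of $N_m$ with values in $\{0,1\}$:*

*(i) the main output $u$ is nonincreasing;*

*(ii) if the input has fewer than $m$ ones, then $u$ is all zeros;*

*(iii) if the input has fewer than $m$ zeros, then $u$ is all ones.*

*Proof.* All three claims are clear for $N_1$. Assume them for $N_m$ and fix a 0/1 state of $N_{2m}$. It restricts to 0/1 states of $N'$ and $N''$ with inputs $B$ and $C$.

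(i) Since $B\succeq C$, the induction hypothesis shows that $u'$ is all ones or $u''$ is all zeros. Both vectors are nonincreasing, so $(u',u'')$ is too.

(ii) Suppose the input has fewer than $2m$ ones. The block $A$ is part of the output of $N_{2m}$, so by Lemma 2.2(b) it also has fewer than $2m$ ones. It therefore has more than $m$ zeros. By (4), each of $B$ and $C$ has fewer than $m$ ones, so $u'$ and $u''$ are all zeros.

(iii) Likewise, if the input has fewer than $2m$ zeros, then $D$ has more than $m$ ones. By (4), each of $B$ and $C$ has fewer than $m$ zeros, so $u'$ and $u''$ are all ones. ∎

**Closing the loop.** Call a network a *sorter* if $z=x^\downarrow$ in every state.

**Proposition 2.5.** *Let $m$ be the least power of two with $m\ge n$. There is a sorter with $n$ inputs and at most $200\,m\log m$ comparators.*

*Proof.* Keep $n$ inputs of $N_m$ and the outputs $z=(u_1,\dots,u_n)$. Plug the other $4m-n$ outputs into the other $4m-n$ inputs, in any order. In any state of the resulting network, $z$ is a permutation of $x$ by Lemma 2.2(b).

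Suppose that $z_i<z_j$ for some $i<j$. Replace each wire value by 1 if it is at least $z_j$, and by 0 otherwise. This preserves (1), so it gives a 0/1 state of $N_m$ with $u_i=0$ and $u_j=1$. That contradicts Proposition 2.4(i). ∎

*Proof of Theorem 2.1.* Let $Q$ be the set of input–output pairs $(x,z)$ of relaxed states of this sorter. It is a convex cone, and (2) describes it with $O(n\log n)$ variables and linear constraints. We claim that

$$\mathcal P(S)=\{x:\ (x,z)\in Q\text{ for some }z\in\operatorname{conv}S\}.\tag{5}$$

If $x$ is a permutation of $s\in S$, then $(x,s^\downarrow)\in Q$ by Lemma 2.2(a) and Proposition 2.5, and $s^\downarrow\in S$. The right side of (5) is convex, so it contains $\mathcal P(S)$. Conversely, if $(x,z)\in Q$ and $z\in\operatorname{conv}S$, then $x\in\mathcal P(\{z\})\subseteq\mathcal P(S)$ by Lemma 2.2(c).

For nonnegative $S$ we also have

$$\mathcal P_\pm(S)=\{x:\ -y\le x\le y\text{ for some }y\in\mathcal P(S)\}.\tag{6}$$

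Indeed, the right side is convex and contains all signed permutations of points of $S$. Conversely, the vertices of each box $[-y,y]$ are sign changes of $y$, so they lie in $\mathcal P_\pm(S)$. This step adds $n$ variables and $2n$ inequalities. ∎

*Remark.* The set (6) is the one that [10] constructs and uses. The definition of $\mathcal P_\pm$ printed there can also be read as $\operatorname{conv}(\mathcal P(S)\cup-\mathcal P(S))$, and two copies of $Q$ cover that reading. By (5), this hull consists of the differences $x'-x''$ with $(x',z'),(x'',z'')\in Q$, where $z'\in\theta\operatorname{conv}S$ and $z''\in(1-\theta)\operatorname{conv}S$ for some $\theta\in[0,1]$.

## 3 Extended Formulations for the Norms

We now recover the $O(n\log k)$ and $O(n\log n)$ bounds of [10], including the $\ell_p$ variants. The choices of $S$ and the system (7) follow that paper. Let $1\le p\le\infty$ and $1/p+1/q=1$, and put

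$$B_j=\{z\in\mathbb R^n_{\ge0}:\ \|z\|_p\le1,\ z_i=0\text{ for }i>j\},\qquad \gamma_j=(w_1+\dots+w_j)^{1/q}.$$

The $(k,p)$-support norm has unit ball $\mathcal P_\pm(S)$ with $S=B_k$. The smooth OWL norm [10, 15] has unit ball $\mathcal P_\pm(S)$ with $S=\bigcup_{j\in[n]}\gamma_j^{-1}B_j$, and $p=\infty$ gives the OWL norm [18].

Both sets $S$ are nonnegative and closed under sorting. The constraints added in (5) and (6) do not depend on $S$. To model the cone $\|x\|\le\lambda$, it is therefore enough to describe $z\in\lambda\operatorname{conv}S$ jointly in $z$ and $\lambda\ge0$.

**The OWL norm.** Use nonnegative vectors $z,b,l\in\mathbb R^n$, set $l_{n+1}=0$, and impose

$$\sum\nolimits_j\gamma_jb_j\le\lambda,\qquad \|(z_i,l_i)\|_p\le b_i+l_{i+1}\quad\text{for }i\in[n].\tag{7}$$

**Proposition 3.1.** *The cone of the smooth OWL norm has a formulation with $O(n\log n)$ variables and linear constraints, together with $n$ constraints on two-dimensional $\ell_p$ norms. For the OWL norm the whole formulation is linear.*

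*Proof.* We check that (7) describes $z\in\lambda\operatorname{conv}S$. Given $z\in\lambda\gamma_j^{-1}B_j$, take $b=\|z\|_pe_j$. Take $l_i=\|(z_1,\dots,z_{i-1})\|_p$ for $i\le j$ and $l_i=0$ for $i>j$. Then (7) holds, and convexity gives all of $\lambda\operatorname{conv}S$.

Conversely, assume (7). We show by induction on $i$ that

$$(z_1,\dots,z_i,0,\dots,0)\in b_1B_1+\dots+b_iB_i+l_{i+1}B_i .$$

The case $i=0$ is trivial. If $v\in l_iB_{i-1}$ is the last summand at step $i-1$, then $\|v+z_ie_i\|_p\le b_i+l_{i+1}$. So $v+z_ie_i\in b_iB_i+l_{i+1}B_i$, which completes the step. At $i=n$ we obtain $z\in\sum_j(\gamma_jb_j)\,\gamma_j^{-1}B_j\subseteq\lambda\operatorname{conv}S$, using $0\in S$. ∎

**The $k$-support norm.** Here $z\in\lambda B_k$ is one $\ell_p$ constraint plus $O(n)$ linear ones, and a smaller network suffices. Divide the inputs into groups of size $k$, the last possibly smaller. Send the first group through a sorter. Send each later group through a new sorter, together with the first $k$ outputs of the previous one. The first $k$ outputs of the last sorter are $z_1,\dots,z_k$, and all other unused outputs are $z_{k+1},\dots,z_n$.

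**Proposition 3.2.** *For $1\le k\le n$, the cone of the $(k,p)$-support norm has a formulation with one $\ell_p$ constraint and $O(n\log(2k))$ variables and linear constraints.*

*Proof.* There are $\lceil n/k\rceil$ sorters with at most $2k$ inputs each, so Proposition 2.5 gives the size. Let $x$ be nonnegative with at most $k$ positive entries. In any state, every sorter receives at most $k$ positive values and passes them all to its first $k$ outputs. Hence $z=x^\downarrow$. The proof of (5) needs this identity only for permutations of points of $S$, so it applies with $S=\lambda B_k$. ∎

## 4 Size and Explicitness: Observations

- When $n$ is a power of two, the formulation of $Q$ has at most $200\,n\log n$ comparators, and hence at most $400\,n\log n$ inequalities. For comparison, the nonconstructive bound for Zig-zag Sort is $2700\,n\log n$ comparators [6]. The order $n\log n$ is optimal already for the permutahedron [5].
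- The gain is in the proof, and we claim none for solvers. Batcher's bitonic network [4] has $\tfrac14 n\log n\,(\log n+1)$ comparators, which is below our bound at every practical size.
- Randomness enters only in Lemma 2.3, and explicit expanders can replace it, as in AKS. Take a $d$-regular graph on the $(a+b)m\le14m$ positions whose nontrivial eigenvalues have absolute value at most $\mu<d/14$. By the expander mixing lemma, any two disjoint $m$-sets are joined by at least $(d/14-\mu)m>0$ edges. The upper–lower edges can therefore serve as the pairs. Such graphs are known explicitly for a constant $d$ and all large sizes [2], and for the remaining sizes one can use all pairs.
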